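# AI Model Design and Physician Liability with General Priors and Development Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physician who is liable for a clinical AI model's errors in a disadvantaged patient group has a reason to avoid the model, and its developer has a reason to improve it. Luan, Singh, and Dai (2026) show, for uniform priors, quadratic development costs, and a range of parameters, that AI use for this group first falls and then rises with liability. We extend the analysis to arbitrary priors and general smooth costs that are separable across groups. While the firm serves the group with a less accurate model, the response depends on the marginal cost of a proportional cut in error. Consider strictly convex costs for which this quantity is constant on no interval. Use is then U-shaped (either arm may be absent) for every regular prior if and only if the quantity is single-peaked. Use is nonincreasing for every prior if and only if the learning curve is log-convex, as power laws are. Quadratic costs and regular priors place the turning point at 75% accuracy. We also construct a common, symmetric, unimodal prior under which, with quadratic costs and small liability, an equal-accuracy mandate lowers both groups' accuracy and harms both groups, the physician, and the firm.

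## 1. Introduction

Liability for relying on an algorithm acts at two points. It makes the expert more reluctant to consult the algorithm, and it makes accuracy more valuable to the firm that sells it. A regulator who wants to protect a group without cutting off its access to the technology needs to know which effect is stronger.

Luan, Singh, and Dai (2026), henceforth LSD, pose this question for clinical AI under the U.S. nondiscrimination rule for decision-support tools. Their central result (their Proposition 2) is that the answer can change with the level of liability: use for disadvantaged patients declines and later recovers, even before the firm equalizes accuracy. They also show that a mandate of equal accuracy can harm both patient groups (their Proposition 4). Both results give sufficient conditions in a model with uniform priors and quadratic costs. They leave open which feature of the market produces the recovery.

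We keep LSD's game, remove these functional forms, and obtain three results.

First, we characterize the response of use over the range of liability in which the firm serves the disadvantaged group with a disparate model (Proposition 2). Let $K_y(e)$ be the cost of attaining error rate $e$ for that group, and let $\varphi(e)=-eK_y'(e)$. If $\varphi$ is strictly decreasing, use never rises, whatever the priors. If $\varphi$ is single-peaked, use is U-shaped wherever it is continuous, again whatever the priors. For a class of regular priors that includes all symmetric beta distributions, continuity is not needed. Both conditions are also necessary among strictly convex costs whose $\varphi$ is constant on no interval. LSD's threshold turns out to be the liability at which accuracy reaches $3/4$. Under a power-law learning curve, there is no recovery within this range.

Second, we show that the effect of an equal-accuracy mandate depends on the prior (Propositions 4 and 5). Suppose costs are strictly convex, uncertain cases are at least as common as clear ones, and the mandated model is used. The mandate then always raises use for the disadvantaged group. It is guaranteed to raise that group's accuracy only if the group's diagnostic uncertainty is uniformly distributed over the relevant range. With LSD's own costs, a suitable fee and prior, and small liability, it lowers both accuracies. If, in addition, the physician earns nothing from using AI, no patient of either group gains.

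Third, we examine LSD's numerical observation that patient welfare is highest where the firm switches designs (Proposition 6). In their specification, with nonnegative reimbursement and a use cost no larger than the tool's greatest clinical benefit for the disadvantaged group, the observation holds whenever that group's accuracy is at least $(34-\sqrt6)/50\approx0.631$. Benefit and accuracy are measured at zero liability. The observation can fail at every lower accuracy.

## 2. Literature

This paper belongs to the literature on liability in expert services (Darby and Karni 1973, Dai and Singh 2025) and in product markets (Daughety and Reinganum 2013). The closest work is LSD. The game, the opposition between deterrence and investment, and the questions we ask are theirs. Our Lemma 1 and Proposition 1 extend their Lemmas 1–2 and Proposition 1. Their extensions allow truncated uniform priors and a chosen fee but keep quadratic costs.

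A second literature studies spending that reduces the probability of a loss. Baryshnikov (2012) and Lelarge (2012) show that log-convexity of this probability yields the investment bound of Gordon and Loeb (2002). The same property appears here with a different consequence. Power laws are a standard model of learning curves (Viering and Loog 2023). Tsoy (2026) uses them in an AI supply chain and notes that a backfiring of regulation found in a quadratic-cost model does not arise in his. Our revealed-preference argument is of the kind used in monotone comparative statics (Milgrom and Shannon 1994), applied to a problem in which the direction of complementarity changes.

Finally, fairness constraints are known to be capable of harming the protected group (Ben-Porat et al. 2021), of harming everyone through reduced investment (Fu et al. 2022), and of lowering every group's measured accuracy (Zietlow et al. 2022). Our contribution is to locate this outcome in the liability game, where the mandate removes the exposure that was sustaining investment.

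## 3. Model

A physician chooses one of two treatments. The appropriate one gives the patient $b>0$ and the other gives $0$. Advantaged (type-$x$) patients have mass $1$, and disadvantaged (type-$y$) patients have mass $\beta\in(0,1]$. In each case the physician holds a prior $\alpha$ that the first treatment is appropriate, so her unaided error rate is $q=\min\{\alpha,1-\alpha\}$. The distribution of $\alpha$ across cases, which we also call the prior, is arbitrary and may depend on the type $t$. Let $S_t(v)$ be the share of type-$t$ cases with $q\ge v$.

The firm moves first and chooses error rates $e_t=1-\rho_t\in[0,\frac12]$. The AI signal names the appropriate treatment with probability $\rho_t$, whichever treatment that is. The physician then decides, case by case, whether to consult the AI and how to treat.

Each use costs the patient $c>0$, pays the physician $r\in\mathbb R$, and pays the firm $f>0$. If the design is *disparate* ($e_x<e_y$), the physician also pays $\ell\ge0$ whenever she follows a wrong signal for a type-$y$ patient. She maximizes the patient's benefit net of $c$ plus $\theta>0$ times her own payoff, and she consults the AI when indifferent. Patient welfare $W_t$ is type-$t$ patients' total expected benefit net of use costs. Write

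$$
m=1+\frac{\theta\ell}{b},\qquad \gamma=\frac cb,\qquad \sigma=\frac{\theta r}{b},\qquad g=\gamma-\sigma,\qquad z=\frac12-g .
$$

As in LSD, $g>0$. We take $g<\frac12$, since otherwise no imperfect model is used.

Development costs $K_x(e_x)+K_y(e_y)$. Each $K_t:[0,\frac12]\to[0,\infty]$ is continuous, with $K_t(\frac12)=0$. It is infinite below an error floor $\underline e_t\in[0,\frac12)$. On $I_t=(\underline e_t,\frac12)$ it is finite and continuously differentiable, with $K_t'<0$. Convexity and an ordering of the two costs are assumed only where stated. The marginal cost of a proportional cut in type-$y$ error is

$$
\varphi(e)=-eK_y'(e),\qquad e\in I_y .
$$

We use the following terms.

- A prior is *regular* if $q$ has a positive continuous density $p_t$ on $(0,\frac12)$ and $qp_t(q)$ is nondecreasing. Every symmetric beta distribution of $\alpha$ is regular.
- A regular prior is *centered* if $p_t$ itself is nondecreasing. Every positive continuous density of $\alpha$ that is unimodal at $\frac12$ is centered.
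- The function $\varphi$ is *single-peaked* if $\varphi(e')>\min\{\varphi(e),\varphi(e'')\}$ whenever $e<e'<e''$. This includes strictly monotone functions.
- A function $d$ is *U-shaped* if $d(\ell')\le\max\{d(\ell),d(\ell'')\}$ whenever $\ell<\ell'<\ell''$. Either arm may be absent.

LSD's *baseline* has $\alpha\sim U[0,1]$, so that $p_t\equiv2$, and $K_t(e)=\kappa_t(\frac12-e)^2$ with $\kappa_x<\kappa_y$.

## 4. Analysis

We solve the physician's problem and then the firm's. The Appendix contains the proofs.

### 4.1 Downstream Physician Decisions

Define the *effective error* as $w_t=me_y$ for a type-$y$ patient under a disparate design, and as $w_t=e_t$ otherwise.

**Lemma 1.** *The physician uses AI if and only if $q\ge w_t+g$, and she then follows the signal. Her expected payoff is $b(1-\min\{q,w_t+g\})$.*

Liability thus affects demand only by multiplying the error rate by $m$. The patient cares about the actual error rate and gains $b(q-e_t-\gamma)$ when AI is used.

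### 4.2 Upstream AI Model Design

Let $R_y(w)=\beta fS_y(w+g)$. The profits from the two groups are

$$
\pi_x(e)=fS_x(e+g)-K_x(e),\qquad \pi_y(e;m)=R_y(me)-K_y(e).
$$

Let $N$ be the set of designs with $e_x\ge e_y$ or $e_y=\frac12$. These avoid liability by removing the disparity or by abandoning type-$y$ patients. They earn $\pi_x(e_x)+\pi_y(e_y;1)$, whose maximum over $N$ we call $V_N$. All other designs earn $\pi_x(e_x)+\pi_y(e_y;m)$. Put

$$
V(m)=\max\pi_x+\max\pi_y(\cdot\,;m),\qquad \widetilde\ell=\sup\{\ell\ge0:V(m)>V_N\}\in[0,\infty],
$$

with $\sup\emptyset=0$.

**Proposition 1.**

*(a) For $\ell<\widetilde\ell$, the optimal designs are exactly the pairs that maximize $\pi_x$ and $\pi_y(\cdot\,;m)$ separately. Each is disparate and earns a positive profit from type-$y$ patients.*

*(b) For $\ell>\widetilde\ell$, the optimal designs are the best designs in $N$, which do not depend on $\ell$.*

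For each $\ell<\widetilde\ell$, fix any optimal design. Denote its type-$y$ error by $e_y(\ell)$, its effective error by $w(\ell)=me_y(\ell)$, and type-$y$ use by $d_y(\ell)=\beta S_y(w(\ell)+g)$. Our results hold for every such selection. The next lemma restricts how the firm's choice can move, even when it jumps.

**Lemma 2.** *Let $\ell<\ell'<\widetilde\ell$ have multipliers $m,m'$ and effective errors $w,w'$.*

*(a) $d_y(\ell')-d_y(\ell)$ has the same sign as $w-w'$.*

*(b) If $w\ne w'$, there is $\mu\in(m,m')$ with $w/\mu,\,w'/\mu\in I_y$ and $\varphi(w'/\mu)\le\varphi(w/\mu)$.*

## 5. Managerial and Policy Insights

We consider in turn access to AI, the appropriateness of its use, and the mandate.

### 5.1 AI-Use Disparity

Below $\widetilde\ell$ the firm's type-$x$ problem does not involve liability, so the gap in use is driven by $d_y$. The following is our main result.

**Proposition 2.** *Consider liability levels in $[0,\widetilde\ell)$.*

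*(a) For arbitrary priors:*

- *(i) If $\varphi$ is strictly decreasing, $d_y$ is nonincreasing.*
- *(ii) If $\varphi$ is strictly increasing, $d_y$ is nondecreasing.*
- *(iii) If $\varphi$ is single-peaked, there are no $\ell_1<\ell_2<\ell_3$ with $d_y(\ell_1)\le d_y(\ell_3)<d_y(\ell_2)$. In particular, $d_y$ is U-shaped on every interval on which it is continuous.*

*(b) If the type-$y$ prior is regular, then $e_y(\ell)$ is strictly decreasing and, for any two levels,*

$$
d_y(\ell)>d_y(\ell')\iff\varphi(e_y(\ell))<\varphi(e_y(\ell')). \tag{1}
$$

*Hence $d_y$ is U-shaped on all of $[0,\widetilde\ell)$ if $\varphi$ is single-peaked.*

*(c) Conversely, let $K_y$ be strictly convex and $\varphi$ constant on no interval. If the hypothesis of (i), (ii), or (iii) fails, then $d_y$ fails to be nonincreasing, nondecreasing, or U-shaped, respectively, for uniform priors, $\beta=1$, $K_x=K_y/2$, and suitable $f$ and $g$.*

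To keep its demand when $m$ rises by one percent, the firm must cut its error rate by about one percent. The cost of doing so is proportional to $\varphi$. Liability therefore falls hardest on designs with high $\varphi$, and the firm moves away from them. When proportional cuts are dearer for more accurate models, the firm gives up demand. When they are cheaper, it more than offsets the liability.

**Corollary 1.** *Consider liability levels in $[0,\widetilde\ell)$.*

*(a) Let $K_y(e)=\kappa[(e-\underline e_y)^{-\eta}-(\frac12-\underline e_y)^{-\eta}]$ with $\kappa,\eta>0$. Then $d_y$ is nonincreasing for all priors.*

*(b) Let $K_y(e)=\kappa_y(\frac12-e)^2$ and let the type-$y$ prior be regular. Then $d_y$ is strictly decreasing while $\rho_y\le\frac34$ and strictly increasing while $\rho_y\ge\frac34$.*

*(c) If, in (b), the type-$y$ prior is uniform and both phases occur, then $\frac{11}{16}<\rho_y<\frac34$ at $\ell=0$, and the decline affects less than $\frac1{24}$ of type-$y$ cases.*

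Part (a) is the cost function of a power-law learning curve with a constant price of data. More generally, the learning curve $e(k)=K_y^{-1}(k)$ satisfies $(\log e)'=-1/\varphi(e)$. Condition (i) therefore says exactly that this curve is strictly log-convex.

Part (b) contains the non-monotonicity in LSD's Proposition 2. In the baseline, $\rho_y=\frac12+\beta fm/\kappa_y$, which equals $\frac34$ at their threshold $\ell=b(\kappa_y-4\beta f)/(4\theta\beta f)$. Their parameter restrictions place this level inside $(0,\widetilde\ell)$.

For irregular priors, statement (iii) allows one exception to the U shape: after rising, use may collapse below the level from which it rose. This can happen even with quadratic costs. Take $b=\theta=f=\kappa_y=1$, $\kappa_x=\frac12$, $\beta=\frac18$, and $g=0.02$. Let $q=0.07$ for type $x$. For type $y$, let $q=0.22,\,0.27,\,0.5$ with probabilities $0.216,\,0.584,\,0.2$. Type-$y$ profits at the three candidate effective errors are as follows.

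| $\ell$ | $w=0.20$ | $w=0.25$ | $w=0.48$ | $d_y/\beta$ |
|---|---|---|---|---|
| $0$ | 0.035 | **0.0355** | 0.0246 | 0.784 |
| $1/9$ | **0.0226** | 0.022375 | 0.020376 | 1 |
| $1/4$ | 0.0094 | 0.008 | **0.011544** | 0.2 |

Serving type $x$ is worth more than $\frac18$ and requires $e_x\le0.05$. Matching that error for type $y$ costs more than the largest type-$y$ revenue, $\frac18$. Hence $V_N=\max\pi_x$, and all three levels lie below $\widetilde\ell$.

### 5.2 (In)Appropriate AI Use

A physician acting only for the patient would use AI when $q\ge e_y+\gamma$. The actual cutoff is lower, which is overuse in LSD's sense, exactly when $\ell e_y<r$.

**Proposition 3.** *Let the type-$y$ prior be regular, and let $\ell<\ell'<\widetilde\ell$ satisfy $d_y(\ell')\le d_y(\ell)$. Then $\ell e_y(\ell)<\ell'e_y(\ell')$. If also $\ell'e_y(\ell')\le r$, every type-$y$ patient weakly prefers $\ell'$ to $\ell$, and those who receive AI at $\ell'$ strictly prefer it.*

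With a regular prior and a power-law learning curve, overuse can therefore give way to underuse at most once below $\widetilde\ell$. Until it does, the decline in use harms no type-$y$ patient.

### 5.3 Effect of Mandating Equal Accuracy

Under a mandate, the firm chooses a common error $e^E$ to maximize $\Pi^E(e)=\pi_x(e)+\pi_y(e;1)$. In the baseline, LSD show that this raises both type-$y$ use and type-$y$ accuracy. The first conclusion extends to all centered priors, but the second does not.

**Proposition 4.** *Let both costs be strictly convex and both priors centered. Let $\ell<\widetilde\ell$, and suppose the mandated model is used ($e^E<z$).*

*(a) The mandate strictly raises type-$y$ use: $e^E<w(\ell)$.*

*(b) If $p_y$ is constant on $(g,\frac12)$, the mandate strictly raises type-$y$ accuracy. For every other centered type-$y$ prior, there are $\beta$, $K_x$, $K_y$, and $\ell$ that satisfy the hypotheses with a uniform type-$x$ prior and for which the mandate strictly lowers both accuracies.*

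Under these assumptions, a voluntary switch to equal accuracy lifts use above every level reached before the switch. With a power-law learning curve, the change of design is the only possible source of a recovery.

The loss of accuracy in part (b) does not require unusual costs or group-specific priors.

**Proposition 5.** *Fix any quadratic costs with $\kappa_x<\kappa_y$, any $\beta$, and any $b,c,\theta,r$ with $0<g<\frac14$. There are a fee $f$ and a prior common to both groups, with a symmetric, unimodal, piecewise-constant density, such that every sufficiently small $\ell>0$ is below $\widetilde\ell$ and the mandate has the following effects.*

*(a) It strictly lowers both groups' accuracy.*

*(b) It strictly lowers $W_x$, $W_y$, the physician's expected payoff, and the firm's profit.*

*(c) It benefits no type-$y$ patient and harms every type-$y$ patient who receives AI. If $r\le0$, it benefits no type-$x$ patient either.*

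In this construction, liability makes the firm improve type-$y$ accuracy in order to keep a large block of uncertain cases. The mandate removes the liability, and the firm keeps the same cases with a worse model.

This harm is stronger than that in LSD's Proposition 4. There, the most uncertain type-$y$ patients gain, and the group's loss comes from overuse, which requires $r>0$. Here no type-$y$ patient gains, and $r$ may have either sign.

## 6. Extensions

### 6.1 AI Firm's Pricing Decision

Suppose the firm also chooses $f$ from a compact set of fees above $\max\{0,\theta r\}$, and $c=f$. Consider liability levels at which the optimal design is disparate and used for type-$y$ patients.

Such a design and its fee maximize $\pi_x+\pi_y(\cdot\,;m)$, because this sum never exceeds actual profit and equals it for disparate designs. After maximizing over $f$ and $e_x$, the firm solves $\max_w\{R(w)-K_y(w/m)\}$ for a function $R$ that does not involve $\ell$. The proof of Lemma 2(b) uses only this form. Hence Proposition 2(a) holds on these levels with $-w$ in place of $d_y$. We do not claim it for use itself, because the fee also moves.

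### 6.2 Aggregate-Welfare-Maximizing Liability

We return to the baseline. In the cases LSD compute (their Section 6.2), $W_x+W_y$ is highest on one side or the other of the design switch. Let

$$
\rho_0=\frac12+\frac{\beta f}{\kappa_y},\qquad \rho^\circ=\frac{34-\sqrt6}{50}.
$$

When $\widetilde\ell>0$, $\rho_0$ is type-$y$ accuracy at zero liability. The condition $c\le b(\rho_0-\frac12)$ then says that this model is worth its use cost to a patient with $\alpha=\frac12$.

**Proposition 6.** *Consider the baseline with $r\ge0$ and $c\le b(\rho_0-\frac12)$.*

*(a) If $\rho_0\ge\rho^\circ$, then $W_x+W_y$ is strictly increasing on $[0,\widetilde\ell)$.*

*(b) For every $\rho_0\in(\frac12,\rho^\circ)$, there are such parameters, with $r>0$, for which the firm switches to equal accuracy at $\widetilde\ell$ and welfare is maximized only at levels strictly between $0$ and $\widetilde\ell$.*

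As an instance of (b), take $b=\theta=\beta=f=1$, $\kappa_x=4$, $\kappa_y=10$, $c=0.011$, and $r=0.001$. Welfare peaks at $\ell\approx0.065$, and the switch occurs at $\ell\approx0.081$.

## 7. Concluding Remarks

The two policy instruments call for different evidence. Whether stronger liability can restore access to a disparate model depends on the learning curve for the disadvantaged group, which a developer can estimate from training runs. Whether a mandate improves that group's accuracy depends also on the distribution of diagnostic uncertainty, which is a feature of the clinic.

We have kept LSD's separable costs, symmetric binary signal, and single physician type. Data shared across groups would link the two design problems, and differences among physicians would replace $m$ with a distribution of multipliers. Both cases remain open.

## Appendix

**Proof of Lemma 1.** Without AI the physician obtains $b(1-q)$. After consulting it, she has four pure plans. Following both signals fails with probability $e_t$ and yields $b(1-w_t-g)$. A fixed treatment succeeds with probability at most $1-q$. Contradicting both signals succeeds with probability $e_t\le\frac12\le1-q$. The last three plans therefore yield at most $b(1-q-g)<b(1-q)$, and comparing the remaining two options gives the result. *Q.E.D.*

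**Proof of Proposition 1.** All maxima exist because $\pi_x$ and $\pi_y$ are upper semicontinuous and $N$ is compact. The sum $\pi_x(e_x)+\pi_y(e_y;m)$ equals profit outside $N$ and is at most profit on $N$. The function $V$ is nonincreasing.

(a) Here $V(m)>V_N$, so no maximizer of the sum lies in $N$. These maximizers are therefore exactly the optimal designs. Since $V_N\ge\max\pi_x$, we have $\max\pi_y(\cdot\,;m)>0$.

(b) Here $V(m)\le V_N$. Suppose a design outside $N$ is optimal. It then maximizes the sum, and $V(m)=V_N$. Because $\pi_y(e_y;m)\ge0$ and $K_y(e_y)>0$, the model is used for type $y$, so $0<me_y\le z$. Take $\ell'\in(\widetilde\ell,\ell)$, with multiplier $m'$. At that level the error $me_y/m'$ gives the same revenue at strictly lower cost. Thus $V(m')>V_N$, contrary to the definition of $\widetilde\ell$. *Q.E.D.*

We use three observations below.

- For $\ell<\widetilde\ell$, part (a) gives $e_y(\ell)\in I_y$ and $0<w(\ell)\le z$. The last inequality is strict if the type-$y$ prior has a density.
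- If both priors have densities, revenue is continuous in $(f,m)$ uniformly over designs, so $V$ and $V_N$ are continuous. Then $V(m)>V_N$ is an open condition and implies $\ell<\widetilde\ell$.
- If $p_t$ is nondecreasing and $K_t$ is strictly convex, type-$t$ profit is strictly concave where it is finite and effective error is at most $z$. It is nonpositive elsewhere. A local maximum with positive value is then the unique global maximum. The same holds for $\Pi^E$ if both types satisfy these conditions.

**Proof of Lemma 2.** (a) Use is a nonincreasing function of effective error. Suppose $w\ne w'$ gave equal use. At the level where the smaller was chosen, the firm could choose the larger and earn the same revenue at lower cost. This contradicts Proposition 1(a).

(b) For $\mu\in[m,m']$, let $G(\mu)=K_y(w/\mu)-K_y(w'/\mu)$. We have $w'/\mu\in I_y$ throughout. Hence $G$ is continuous with values in $(-\infty,\infty]$, and $G(m)$ is finite. Optimality at the two levels gives

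$$
G(m)\le R_y(w)-R_y(w')\le G(m').
$$

If $G(m')=\infty$, replace $m'$ by a smaller number at which $G=G(m)+1$. On the resulting interval $w/\mu\in I_y$ as well. The mean value theorem gives an interior $\mu$ with

$$
0\le\mu G'(\mu)=\varphi(w/\mu)-\varphi(w'/\mu).
$$

*Q.E.D.*

**Proof of Proposition 2.** (a) Statements (i) and (ii) follow directly from Lemma 2. For (iii), suppose three such levels exist. Lemma 2(a) gives $w_2<w_3\le w_1$. Lemma 2(b) gives $\mu<m_2<\nu$ with

$$
\varphi(w_2/\mu)\le\varphi(w_1/\mu),\qquad \varphi(w_3/\nu)\le\varphi(w_2/\nu). \tag{A1}
$$

Put $a=w_2/\nu$ and $a'=w_1/\mu$. Both $w_2/\mu$ and $w_3/\nu$ lie strictly between $a$ and $a'$, so $\varphi$ exceeds $\min\{\varphi(a),\varphi(a')\}$ at both points. The first inequality in (A1) then forces $\varphi(a)<\varphi(a')$, and the second forces $\varphi(a')<\varphi(a)$. This is a contradiction.

Now suppose $d_y$ is continuous on $[\ell_1,\ell_3]$ and exceeds both endpoint values at an interior point $\ell_2$. If $d_y(\ell_3)<d_y(\ell_1)$, replace $\ell_3$ by a point of $(\ell_2,\ell_3)$ at which $d_y=d_y(\ell_1)$. In either case we obtain the pattern just excluded.

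(b) On $(0,z)$ define

$$
\psi(w)=-wR_y'(w)=\beta f\,\frac{w}{w+g}\,(w+g)\,p_y(w+g).
$$

Regularity and $g>0$ make $\psi$ strictly increasing. The optimum is interior, so it satisfies

$$
mR_y'(w)=K_y'(e_y),\qquad\text{equivalently}\qquad \psi(w)=\varphi(e_y). \tag{A2}
$$

With Lemma 2(a), this proves (1).

Next let $\ell<\ell'$ have errors $e,e'$. By (A2), $e\ne e'$. Suppose $e<e'$. All the products $me,\,me',\,m'e,\,m'e'$ are then below $z$, and optimality gives

$$
\int_e^{e'}\psi(mv)\,\frac{dv}{v}\ \ge\ K_y(e)-K_y(e')\ \ge\ \int_e^{e'}\psi(m'v)\,\frac{dv}{v}.
$$

This is impossible because $\psi$ is strictly increasing. Hence $e'<e$, and the last claim follows from (1).

(c) We first show that errors near any $e^*\in I_y$ occur in equilibrium. Take uniform priors, $\beta=1$, $K_x=K_y/2$, and the fee $f^*=-K_y'(e^*)/2$. Strict convexity gives $K_y(e^*)<2f^*(\frac12-e^*)$. We can therefore fix $g>0$ with $K_y(e^*)<2f^*(z-e^*)$.

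At $m=1$, the point $e^*$ is stationary for $\pi_y$ and has positive value, so it is the unique maximizer. Also $\pi_x(e^*)>0$ and $\pi_x'(e^*)=-f^*<0$, so the unique maximizer of $\pi_x$ is below $e^*$. Thus $V(1)>V_N$, and this inequality persists for $(f,m)$ near $(f^*,1)$.

Given $e_1>\dots>e_k$ close enough to $e^*$, set $f=-K_y'(e_1)/2$ and $m_i=K_y'(e_i)/K_y'(e_1)$. The corresponding levels satisfy $0=\ell_1<\dots<\ell_k<\widetilde\ell$. Condition (A2) reads $-K_y'(e_y)=2fm$, so $e_y(\ell_i)=e_i$.

Suppose $\varphi$ is not strictly decreasing. Being constant on no interval, it is not nonincreasing. Hence there is a point $e^*$ on no neighborhood of which it is nonincreasing. Choose $e_1>e_2$ near $e^*$ with $\varphi(e_1)>\varphi(e_2)$. By (1), use rises from $\ell_1$ to $\ell_2$. The case of (ii) is symmetric.

Suppose $\varphi$ is not single-peaked. It then attains its minimum over some compact interval at an interior point $e^*$. It takes larger values arbitrarily near $e^*$ on both sides. Choose such points $e_1>e^*>e_3$, and let $e_2=e^*$. By (1), $d_y(\ell_2)>\max\{d_y(\ell_1),d_y(\ell_3)\}$. *Q.E.D.*

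**Proof of Corollary 1.** (a) Here $\varphi(e)=\kappa\eta\, e(e-\underline e_y)^{-\eta-1}$. Its logarithmic derivative is $1/e-(\eta+1)/(e-\underline e_y)<0$.

(b) Here $\varphi(e)=2\kappa_ye(\frac12-e)$, which is single-peaked at $e=\frac14$. Apply Proposition 2(b).

(c) Put $A=\beta f/\kappa_y$ and $\lambda=m-1$. By (A2),

$$
\rho_y=\tfrac12+Am,\qquad d_y/\beta=2Am^2-\lambda-2g,\qquad \pi_y=\beta f(Am^2-\lambda-2g). \tag{A3}
$$

If both phases occur, $m=1/(4A)$ exceeds $1$ and gives $\pi_y>0$. Hence $\frac3{16}<A<\frac14$. The decline in $d_y/\beta$ is $(1-4A)^2/(8A)<\frac1{24}$. *Q.E.D.*

**Proof of Proposition 3.** Write $e,w$ and $e',w'$ for the choices at the two levels. Lemma 2(a) and Proposition 2(b) give $w'\ge w$ and $e'<e$. The first claim follows because $\theta\ell e/b=w-e$.

No patient gains access at $\ell'$, and those who keep it face a lower error rate. If $\ell'e'\le r$, a patient who loses access has $q<w'+g\le e'+\gamma<e+\gamma$. That patient was harmed by AI use at $\ell$. *Q.E.D.*

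**Proof of Proposition 4.** Let $(e_x,e_y)$ be the optimal design and $w=me_y$. Consider any $v$ with $e_y\le v\le e^E$. Concavity gives $(\Pi^E)'(v)\ge0$. Strict concavity of $\pi_x$ gives $0\le\pi_x(e_x)-\pi_x(v)<-\pi_x'(v)(v-e_x)$. Therefore

$$
\pi_x(e_x)-\pi_x(v)<-v\pi_x'(v)\le vR_y'(v)-vK_y'(v). \tag{A4}
$$

(a) Suppose $e^E\ge w$, and take $v=w$. By (A2) and convexity, $wR_y'(w)=e_yK_y'(e_y)\le e_yK_y'(w)$. The right side of (A4) is thus at most

$$
-K_y'(w)(w-e_y)\le K_y(e_y)-K_y(w).
$$

The design $(w,w)$ earns the same type-$y$ revenue as $(e_x,e_y)$, and its cost saving exceeds its loss on type $x$. This contradicts optimality. Hence $e^E<w$, and use rises strictly because $p_y>0$.

(b) Let $p_y$ be constant on $(g,\frac12)$, so that $R_y$ is affine on $[0,z]$. Suppose $e^E\ge e_y$, and take $v=e_y$. By (A2), the right side of (A4) equals

$$
e_yR_y'(e_y)-wR_y'(w)=R_y(e_y)-R_y(w).
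$$

The design $(e_y,e_y)$ is then strictly more profitable, a contradiction.

For the converse, choose $0<e<w<z$ with $p_y(e+g)<p_y(w+g)$. Put $m=w/e$ and $\Delta=R_y'(e)-mR_y'(w)$. Since $R_y'(e)>R_y'(w)$ and $R_y$ is concave on $[0,z]$,

$$
e\Delta>-R_y'(w)(w-e)\ge R_y(e)-R_y(w)>0 .
$$

Both $\Delta$ and $R_y$ are proportional to $\beta$. Choose $\beta$ so small that $\Delta<f$ and $\beta<2(z-e)$. Then choose $\varepsilon\in(0,\Delta)$ with

$$
e(\Delta-\varepsilon)>R_y(e)-R_y(w),\qquad 2f(z-e)-\varepsilon>\beta f. \tag{A5}
$$

Let $K_y(v)=\kappa(\frac12-v)^n$, where $n\ge2$ and $\kappa$ is set so that $K_y'(e)=mR_y'(w)$. Then $K_y(e)=-mR_y'(w)(\frac12-e)/n$, which is below $R_y(w)$ for large $n$. For such $n$, the point $e$ uniquely maximizes $\pi_y(\cdot\,;m)$ and has positive value.

Let $K_x(v)=\int_v^{1/2}k$, where $k$ is continuous, positive, and strictly decreasing, with

$$
k(e)=2f-\Delta,\qquad k(0)<2f-\Delta+\varepsilon,\qquad \int_e^{1/2}k<\varepsilon .
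$$

Under a uniform type-$x$ prior, $\pi_x'<-(\Delta-\varepsilon)$ on $(0,z)$ and $\pi_x(e)>\beta f$. Also $(\Pi^E)'(e)=0$ and $\Pi^E(e)>\beta f$, so $e$ maximizes $\Pi^E$.

Consider a design in $N$. If $e_y\le e_x\le z$, it earns at most $\Pi^E(e_y)$. If $e_x>z$, it earns at most $\beta f$. If $e_y=\frac12$, it earns at most $\pi_x(0)$. Using (A5), we obtain

$$
V(m)=\pi_x(0)+\pi_y(e;m)>\max\{\Pi^E(e),\pi_x(0)\}=V_N .
$$

Finally, multiply $K_x$ by $1+\delta$ for small $\delta>0$. The inequalities $V(m)>V_N$ and $\Pi^E(e)>0$ persist, and the firm still chooses $e_y=e$. Now $(\Pi^E)'(e)=\delta k(e)>0$, so $e_x<e_y<e^E<z$. *Q.E.D.*

**Proof of Proposition 5.** Choose $\hat u\in[2g,\frac12)$ and put $\hat e=\frac12-\hat u$. Choose $L$ close to $\kappa_x$ and $H$ large, so that

$$
\kappa_x<L<\frac{\kappa_x+\kappa_y}{1+\beta}<\frac{\kappa_y}{\beta}<H,\qquad \hat uL<\frac{\kappa_x}2,\qquad \sigma L<H(\hat u-g).
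$$

Let $q$ have density $p=2\hat uL/f$ on $(0,\hat e+g)$ and $p=2\hat uH/f$ on $(\hat e+g,\frac12)$, where $f$ is chosen to make the total mass one. Give $\alpha$ the density $\frac12p(\min\{\alpha,1-\alpha\})$.

Revenue per unit mass, as a function of effective error, has slope $-2\hat uL$ on $(0,\hat e)$ and slope $-2\hat uH$ on $(\hat e,z)$. Its value at $\hat e$ is $2\hat uH(\hat u-g)\ge H\hat u^2$. Hence $\pi_x(\hat e)$ and $\pi_y(\hat e;1)$ are positive. The unique optima are as follows.

- The function $\pi_x$ is stationary at $e_x=\frac12-\hat uL/\kappa_x\in(0,\hat e)$.
- At $\hat e$, the left derivative of $\Pi^E$ is $2\hat u[\kappa_x+\kappa_y-(1+\beta)L]>0$. The right derivative has $H$ in place of $L$ and is negative. Thus $e^E=\hat e$.
- At $\hat e/m$, the left derivative of $\pi_y(\cdot\,;m)$ is $2\kappa_y(\frac12-\hat e/m)-2\beta m\hat uL$, and the right derivative has $H$ in place of $L$. For $m$ near $1$ these are positive and negative, and profit is positive. Thus $e_y=\hat e/m$.

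At $m=1$ the pair $(e_x,\hat e)$ lies outside $N$, so $\widetilde\ell>0$. For small $\ell>0$ we have $e_x<\hat e/m<\hat e=e^E$, which proves (a).

Type-$y$ effective error is $\hat e$ with or without the mandate. The same type-$y$ patients therefore receive AI, and each loses $b(\hat e-\hat e/m)>0$. For type $x$,

$$
W_x(e)=\text{const}+b\int_{e+g}^{1/2}(q-e-\gamma)\,p(q)\,dq .
$$

On $(0,\hat e)$, its derivative satisfies

$$
W_x'(e)=b\,[\sigma p(e+g)-S_x(e+g)]\le\frac{2b\hat u}{f}\,[\sigma L-H(\hat u-g)]<0 .
$$

So both groups lose. By Lemma 1, the physician's expected payoff is unchanged in type-$y$ cases and strictly lower in type-$x$ cases. Profit falls because $V(m)>V_N$.

If $r\le0$, then $g\ge\gamma$. A type-$x$ patient's gain $b(q-e-\gamma)\mathbf 1\{q\ge e+g\}$ is then nonincreasing in $e$, which completes (c). *Q.E.D.*

**Proof of Proposition 6.** Put $A=\rho_0-\frac12$, $\lambda=m-1$, $u=Am$, and $e=\frac12-u$. Below $\widetilde\ell$, (A3) gives $e_y=e>0$ and

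$$
2g<A(1+\lambda)^2-\lambda. \tag{A6}
$$

The type-$x$ optimum is unique, since $\pi_x(e)\ge\pi_y(e;m)/\beta>0$. Hence $W_x$ is constant on this range. Integrating $b(q-e-\gamma)$ against the density $2$ over $[me+g,\frac12]$ shows that AI adds

$$
\beta b\,[(u-\gamma)^2-(\lambda e-\sigma)^2] \tag{A7}
$$

to $W_y$. The derivative of (A7) in $\lambda$ is $2\beta bJ$, where

$$
J=A(u-g)-\lambda e(e-\lambda A)+\sigma(e-u).
$$

(a) The hypotheses give $0\le\sigma\le A-g$. We show that $J>0$.

*Case 1: $u\ge\frac14$.* Here $J$ is at least its value at $\sigma=A-g$. With $B=A-g-\lambda e$, that value is $\lambda A(A-B)+Be$. We have $B<A$, and (A6) gives $B>A(1+\lambda^2)/2>0$. Hence $J>0$.

*Case 2: $u<\frac14$.* Here (A6) gives $\lambda<u/(1-u)<\frac13$. Dropping the term $\sigma(e-u)\ge0$ and applying (A6) to $g$ yields

$$
J>M(A,\lambda):=\tfrac12A\,[A(1-\lambda^2)+\lambda]-\lambda e(e-\lambda A).
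$$

For fixed $\lambda$, $M$ increases in $A$ as long as $u<\frac14$, because $e$ and $e-\lambda A$ are positive and decreasing in $A$. Substitution gives

$$
M\!\left(\frac{\lambda}{(1+\lambda)^2},\lambda\right)=\frac{\lambda(6\lambda-3\lambda^2-1)}{4(1+\lambda)^2}. \tag{A8}
$$

On $(0,1)$ this expression changes sign once, from negative to positive, at $\lambda^\circ=1-\sqrt6/3$. Moreover,

$$
A^\circ:=\frac{\lambda^\circ}{(1+\lambda^\circ)^2}=\frac{9-\sqrt6}{50}=\rho^\circ-\frac12 .
$$

If $\lambda\ge\lambda^\circ$, then $A>\lambda/(1+\lambda)^2$ by (A6), and (A8) gives $M(A,\lambda)\ge0$. If $\lambda<\lambda^\circ$, we use $M(A,\lambda)\ge M(A^\circ,\lambda)$. At $A=A^\circ$ and for $0\le\lambda\le\lambda^\circ$,

$$
\frac{\partial M}{\partial\lambda}=\tfrac12A(1-2A\lambda)+2A\lambda e-(e-\lambda A)^2<0.066+0.025-0.32^2<0 .
$$

Thus $M(A^\circ,\lambda)\ge M(A^\circ,\lambda^\circ)=0$, and again $J>0$.

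(b) Fix $A\in(0,A^\circ)$. Take $b=\theta=\beta=f=1$, $\kappa_y=1/A$, and $\kappa_x=1/u_x$, where $A<u_x<3A<\frac12$. Put $u_E=2Au_x/(A+u_x)$. For small $g$,

$$
\max\pi_x=u_x-2g,\qquad \max\Pi^E=2(u_E-2g),
$$

attained at accuracies $\frac12+u_x$ and $\frac12+u_E$. Their difference is

$$
\delta:=\max\Pi^E-\max\pi_x=\frac{u_x(3A-u_x)}{A+u_x}-2g .
$$

Let $u_x\uparrow3A$ and $g,\sigma\downarrow0$, keeping $\delta>0$. Then $\delta\to0$, and eventually $\gamma\le A$.

The equal-accuracy optimum is the unique best design in $N$. Indeed, a design serving at most one group earns at most $u_x-2g$. On $[0,z]^2$, liability-free profit is strictly concave and its maximizer has $e_x<e_y$, so its maximum subject to $e_x\ge e_y$ lies on the diagonal.

The switch therefore occurs at the smallest $\widetilde\lambda>0$ with $A(1+\widetilde\lambda)^2-\widetilde\lambda-2g=\delta$. This value tends to the smaller root $\lambda_A$ of $A(1+\lambda)^2=\lambda$, and $\lambda_A<\lambda^\circ$. By (A8), $J$ at $\widetilde\lambda$ tends to $M(A,\lambda_A)<0$. At $\lambda=0$, $J$ tends to $A^2>0$. Near the limit, welfare under the disparate design thus attains its maximum over $[0,\widetilde\ell]$ only at interior points.

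Finally, apply the calculation in (A7) to each group. The total gain from AI tends to $10A^2$ at $\ell=0$ and to $\frac92A^2$ under equal accuracy. The interior maximum therefore also exceeds welfare after the switch. *Q.E.D.*
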